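# The Price of Cost-Directed Exploration in Universal Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinberger and Zamir proposed bandit algorithms for sequential lossy compression that tune a random codebook from the lengths of past indices alone. We determine the cost of such learning up to logarithmic factors, in the worst case over memoryless sources and distortion measures. Suppose that there are at most $m$ reconstruction letters, and that some codebook distribution matches every source symbol with probability at least $\eta$, where $m$ is large and $1/m\le\eta\le1/16$. For small $\varepsilon$, finding a distribution within $\varepsilon$ of the best rate takes $\tilde\Theta(m/(\eta\varepsilon^2))$ transmitted bits. For horizons $T\le\eta^2m^4$, the minimax regret is $\tilde\Theta(\min\{T,(m/\eta)^{1/3}T^{2/3}\})$. For longer horizons we prove a lower bound of $\tilde\Omega(m\sqrt T)$. On the sources that establish the learning bound, observing the reconstructions removes the factor $1/\eta$.

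## I. Introduction

### A. Learning a Codebook from Its Cost

A backward-adaptive lossy compressor must improve its codebook without showing the source to the decoder. Natural type selection (NTS) [2] does so by following past reconstructions. Building on [3], Weinberger and Zamir [1] formulated the task as a multi-armed bandit problem, and studied *cost-directed* policies, which use only the lengths of past descriptions.

For a reconstruction alphabet of size $m$, their algorithm discretizes the simplex and has regret $\tilde O(T^{m/(m+1)})$. Their worst-case bounds are also inversely proportional to a minimal match probability $\eta$, which is typically exponentially small in the block length. They left open whether this dependence can be relaxed.

We identify how far these guarantees can be improved. The time needed for learning can be made nearly linear in $m/\eta$, rather than exponential in $m$. However, no cost-directed policy can remove the factor $1/\eta$.

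### B. The Online Learning Framework

We use the model of [1]. The source symbols $X_t\in\mathcal X$ are IID with an unknown law. A distortion measure $\rho$ and a level $d$ assign to each $x$ a nonempty set of *matches* $S(x):=\{y\in\mathcal Y:\rho(x,y)\le d\}$. For a distribution $Q$ on $\mathcal Y$, let $p(x,Q):=Q(S(x))$.

In round $t$, a policy chooses $Q_t$, and a fresh codebook is drawn IID from $Q_t$. The encoder sends the index $J_t$ of the first match, which is geometric with parameter $p(X_t,Q_t)$. The cost is $B_t:=\ln J_t$; using nats instead of bits changes only constants. Let $\tilde b(Q)$ be the mean cost of $Q$, and let $R^*:=\min_Q\tilde b(Q)$, the minimum being over the whole simplex. The pseudo-regret is

$$\mathsf{preg}_T:=\mathbb E\sum_{t=1}^T\big[\tilde b(Q_t)-R^*\big].$$

A policy is *cost-directed* if $Q_t$ depends only on past actions, past costs, and shared randomness that is independent of the source and the codebooks. It may know $\rho$, $d$ and $T$.

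We call $(\rho,d)$ an *$(m,\eta)$-constraint* if $|\mathcal Y|\le m$ and some distribution $Q_0$ satisfies

$$p(x,Q_0)\ge\eta\qquad\text{for all }x\in\mathcal X. \tag{1}$$

This is weaker than the assumption in [1], where every action has this property. The uniform distribution always satisfies (1) with $\eta=1/m$, so we take $\eta\ge1/m$ throughout.

A *learner* runs a policy for $n$ rounds and then outputs a distribution $\hat Q$, based on the same observations. It is *$\varepsilon$-accurate* for a source if $\mathbb E\,\tilde b(\hat Q)\le R^*+\varepsilon$. Its *training cost* is

$$\mathbb E\sum_{t=1}^n(1+B_t),$$

which is the number of transmitted bits, up to constants. We count bits rather than rounds because a policy may give the letters widely separated probabilities. The index length then reveals the reconstruction, but only through very long indices.

Below, $c$ and $C$ denote positive numerical constants that may change from line to line. Tildes in order notation hide powers of $\ln(m/\varepsilon)$ or $\ln(mT)$.

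### C. Contributions

Section II gives a cost-directed learner with training cost $\tilde O(m/(\eta\varepsilon^2))$ for every $(m,\eta)$-constraint and every source. It yields regret $\tilde O(\min\{T,(m/\eta)^{1/3}T^{2/3}\})$.

Section III gives worst-case lower bounds, for large $m$ and $\eta\le1/16$, that hold for all cost-directed policies. Up to logarithms, they match the training cost for all small $\varepsilon$, and the regret for all $T\le\eta^2m^4$. In particular, the minimax regret is linear until time $m/\eta$. The main step is a bound on the information that an index carries per transmitted bit.

Besides [1], the closest results concern bandit convex optimization, which applies because $\tilde b$ is convex. The algorithm of [4] has regret $\tilde O(m^{3/2}\sqrt T)$ for bounded convex losses in dimension $m$. Somewhat smaller exponents have since been reported on the Euclidean ball; see [5]. General Lipschitz convex functions require $\Omega(m^{5/2}/\varepsilon^2)$ noisy evaluations when $\varepsilon\le cm^{-1/4}$ [6]. Our training cost is at most $\tilde O(m^2/\varepsilon^2)$, so it is smaller than any guarantee for that general class can be. We know of no earlier lower bound for cost-directed compression.

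The algorithm combines pooled testing [7], score-function gradient estimates [8] and exponential weights [9]. The lower bounds use the familiar reduction to many parallel bandit problems [10]. A $T^{2/3}$ regime at short horizons also occurs in sparse linear bandits [11].

## II. A Pooled-Testing Algorithm

Let $\omega_j:=\ln(1+1/j)$, so that $\frac1{2j}\le\omega_j\le\frac1j$. Since $\ln J=\sum_j\omega_j\mathbb 1\{J>j\}$,

$$\tilde b(Q)=\mathbb E\,g(p(X,Q)),\qquad g(p):=\sum_{j\ge1}\omega_j(1-p)^j .$$

Each term is convex and decreasing. Let $\phi(s):=s-1-\ln s$. A termwise comparison with $-\ln p=\sum_j(1-p)^j/j$ gives, for $p,p'\in(0,1]$,

$$\tfrac12\le p|g'(p)|\le1,\qquad \tfrac12\ln\frac{p'}p\le g(p)-g(p')\le\ln\frac{p'}p\quad\text{if }p\le p', \tag{2}$$

$$g(p)-g(p')-g'(p')(p-p')\ge\tfrac12\phi(p/p'). \tag{3}$$

The term $(1-p)^j$ is the probability that a pool of $j$ random letters contains no match. A cost-directed policy can test this event by placing almost all of its mass on the pool and checking whether the index is long.

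*Operation of the algorithm:* Given $m\ge2$, $\eta$ and $\varepsilon\in(0,1]$, set

$$\alpha=\frac\varepsilon6,\quad K=\Big\lceil\frac m\alpha\Big\rceil,\quad L=\ln(K+1),\quad \gamma=\frac{\alpha\eta}{2m},\quad n=\Big\lceil\frac{L\ln m}{\alpha\gamma}\Big\rceil,\quad \beta=\Big(\frac{\alpha}{2mnL}\Big)^2 .$$

Note that $\sum_{j\le K}\omega_j=L$. Let $W_1$ be uniform on $\mathcal Y$. In each round $t\le n$, the encoder and decoder do the following.

1. Draw $j_t\in[K]$ with probabilities $\omega_j/L$, and then draw $j_t$ letters IID from $W_t$. Let $\nu_t(y)$ count the draws of $y$, and let $G_t$ be the set of letters drawn.
2. Encode with $Q_t=(1-\beta)\mathrm{Unif}(G_t)+\beta\,\mathrm{Unif}(\mathcal Y)$, and set $Z_t=\mathbb 1\{J_t>\beta^{-1/2}\}$.
3. Update $W_{t+1}(y)\propto W_t(y)\exp\big(-\gamma Z_t\nu_t(y)/W_t(y)\big)$.

The output is $\hat Q=(1-\alpha)\bar W+\alpha\,\mathrm{Unif}(\mathcal Y)$, where $\bar W=\frac1n\sum_tW_t$. Whereas NTS rewards a codeword that matched, this rule penalizes a pool that failed. It requires no knowledge of $\rho$ or $Q_0$.

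We first analyze an error-free test. Let $g_K$ be the sum of the first $K$ terms of $g$, and let $\psi:=-g_K'$. Then $\psi(p)\le\min\{K,1/p\}$.

**Proposition 1.** *Fix $x$ and a positive distribution $W$, and let $p=p(x,W)$. Draw $j,\nu,G$ from $W$ as in Step 1, and define*

$$\hat\ell(y):=\mathbb 1\{G\cap S(x)=\emptyset\}\Big(\frac{\nu(y)}{W(y)}-j\Big).$$

*Then, for every distribution $Q$,*

$$L\,\mathbb E\langle\hat\ell,W-Q\rangle=\psi(p)\big(p(x,Q)-p\big),\qquad L\,\mathbb E\sum_yW(y)\hat\ell(y)^2\le2m\psi(p).$$

See Appendix A for the proof. The second moment is large when the current weights rarely match the source. In that case, however, moving toward $Q_0$ gives a proportionally large improvement. This controls the total variance.

**Theorem 2.** *Let $\Lambda=\ln(2m/\varepsilon)$. For every $(m,\eta)$-constraint and every source, the algorithm is $\varepsilon$-accurate. It uses at most $Cm\Lambda^2/(\eta\varepsilon^2)$ rounds, and its training cost is at most $Cm\Lambda^3/(\eta\varepsilon^2)$.*

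*Proof:* Suppose first that $Z_t$ is replaced by $\mathbb 1\{G_t\cap S(X_t)=\emptyset\}$. Adding a constant to all losses does not change Step 3. It is therefore the exponential-weights update for the losses $\hat\ell_t\ge-K\ge-1/\gamma$. The standard potential bound, based on $e^{-z}\le1-z+z^2$ for $z\ge-1$, gives

$$\sum_t\langle\hat\ell_t,W_t-Q\rangle\le\frac{\ln m}\gamma+\gamma\sum_{t,y}W_t(y)\hat\ell_t(y)^2 .$$

Write $p_t=p(X_t,W_t)$ and $\Psi=\mathbb E\sum_t\psi(p_t)<\infty$. By Proposition 1, every $Q$ satisfies

$$\mathbb E\sum_t\psi(p_t)\big(p(X_t,Q)-p_t\big)\le\alpha n+\alpha\eta\Psi. \tag{4}$$

For $Q=Q_0$, the left side is at least $\eta\Psi-n$. Hence $\eta\Psi\le2n$, and the right side of (4) is at most $3\alpha n$. Now take an optimal $Q$. Convexity of $g_K$, together with $g_K\le g$, gives

$$\mathbb E\,g_K(p(X,\bar W))\le R^*+3\alpha,$$

where $X$ is an independent source symbol.

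To remove the truncation, fix $x$, and put $p=p(x,\bar W)$, $\tau=\alpha/m$ and $p'=1-(1-p)(1-\tau)$. Then

$$g(p')-g_K(p)=\sum_j\omega_j(1-p)^j\big[(1-\tau)^j-\mathbb 1\{j\le K\}\big]\le(1-p)^K\big[g(\tau)-L\big]\le0 .$$

The first inequality holds because the bracket in the sum is negative exactly when $j\le K$. The second follows from $g(\tau)\le\ln(1/\tau)\le L$. Since $p(x,\hat Q)\ge(1-\alpha)p'$, (2) gives $g(p(x,\hat Q))\le g_K(p)+2\alpha$. Thus the error-free algorithm is $5\alpha$-accurate.

Finally, consider the actual test. The match probability is at least $1/(2m)$ if the pool contains a match, and at most $\beta$ otherwise. By Markov's inequality in the first case and a union bound in the second, a test errs with probability at most $2m\sqrt\beta$. The two algorithms therefore agree except with probability $\alpha/L$. Both outputs have mean cost in $[0,L]$, so the errors add at most $\alpha$.

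Each round has mean cost at most $\ln(m/\beta)\le C\Lambda$, which gives the training cost. ∎

**Corollary 3.** *For $m,T\ge2$, there is a cost-directed policy such that, for every $(m,\eta)$-constraint and every source,*

$$\mathsf{preg}_T\le C\min\big\{T,\ (m/\eta)^{1/3}T^{2/3}\big\}\ln^2(mT).$$

*Proof:* Let $\varepsilon=(m/(\eta T))^{1/3}\ln(mT)$. If $\varepsilon\le1$, run the learner and use $\hat Q$ in any remaining rounds. Each phase contributes at most $C\varepsilon T$. If $\varepsilon>1$, always use the uniform distribution, whose regret is at most $T\ln m$. ∎

## III. Lower Bounds for Cost-Directed Policies

Evaluating a single distribution does not require a factor $1/\eta$. Indeed, if $p(x,Q)\ge\eta$ for all $x$, then $\mathbb P[\ln J>\ln(1/\eta)+s]\le e^{-s}$ by Markov's inequality. The difficulty is that the policy must make about $1/\eta$ or more separate decisions, and one index says very little about each.

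### A. A Hard Family of Sources

Fix integers $N\ge16$, $k\ge N$ and $r\ge1$, and let $\lambda:=8/N$. The reconstruction alphabet has $N$ *base letters* and $k$ *groups*. Each group consists of $r$ disjoint *pairs* of letters.

A source symbol is a subset of $\mathcal Y$ containing exactly one base letter. We take $\rho(x,y)=\mathbb 1\{y\notin x\}$ and $d=0$. The uniform distribution on the base letters satisfies (1) with $\eta=1/N$.

The sources are indexed by $\sigma\in\{0,1,\dots,r\}^k$. Here $\sigma_a$ is the favored pair of group $a$, and $\sigma_a=0$ means that there is none. Given parameters $\zeta$ and $\theta$, a symbol is generated by the following independent choices.

- Include a uniformly random base letter $U$.
- With probability $\zeta$, stop, and call the symbol *plain*.
- Otherwise call it *rich*, and activate each group with probability $\lambda$. From every pair of every active group, include one uniformly chosen letter.
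- In each active group $a$ with $\sigma_a\ne0$, include the other letter of pair $\sigma_a$ with probability $\theta$. Call this letter a *bonus*.

Plain symbols make it expensive to spread the index over many scales. The random choice within each pair hides the bonus. Independent activation makes it expensive to concentrate on a few groups.

Let $\tilde b_\sigma$ be the mean cost under source $\sigma$, and let $|\sigma|$ count its nonzero entries. A distribution that vanishes on a base letter has infinite cost under every $\sigma$. In proving lower bounds, we may therefore assume that all actions and outputs are positive on the base letters.

Let $Q^\circ$ give mass $1/(2N)$ to each base letter and $1/(4kr)$ to every other letter. Obtain $Q^\sigma$ from $Q^\circ$ by moving the mass of each group with $\sigma_a\neq0$ onto its favored pair, split equally.

For a distribution $Q$, let $q_a$ be the mass of group $a$, and let $q_{a,i}$ be the mass of its pair $i$, with $q_{a,0}:=0$. Define

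$$\mathcal E(Q):=\tilde b_0(Q)-\tilde b_0(Q^\circ),\qquad V(Q):=\mathbb E\,\phi(2NQ(U)),\qquad D(Q):=\sum_a\min\{Nq_a^2,q_a\}.$$

**Lemma 4.** *There are a numerical integer $\kappa\ge1$ and a choice of $\zeta\in[1/9,2/3]$, depending only on $N$ and $k$, such that*

$$V(Q)\le18\,\mathcal E(Q),\qquad D(Q)\le C\big(\mathcal E(Q)+N/k\big). \tag{5}$$

*If $k\ge\kappa N$ and $\theta\le N/(600k)$, then also*

$$\tilde b_\sigma(Q)-\tilde b_\sigma(Q^\sigma)\ge\frac{\mathcal E(Q)}2+\theta\Big(\frac{|\sigma|}{16k}-\frac1{128}-32\sum_a\min\{q_{a,\sigma_a},\kappa/k\}\Big). \tag{6}$$

See Appendix B for the proof. By (6), a good distribution must locate the favored pair in many groups. From now on we use this $\zeta$, and assume that

$$k\ge\kappa N,\qquad r\ge4096,\qquad 0<\theta\le N/(600k). \tag{7}$$

### B. The Information in an Index

Let $\mathsf P_{\sigma,Q}$ be the law of the index. Let $\sigma^{a\to i}$ be $\sigma$ with entry $a$ changed to $i$. The total information that one round provides about possible favored pairs is

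$$I(\sigma,Q):=\sum_{a:\sigma_a=0}\ \sum_{i=1}^rD_{\mathrm{KL}}\big(\mathsf P_{\sigma,Q}\,\|\,\mathsf P_{\sigma^{a\to i},Q}\big).$$

**Proposition 5.** *For every $\sigma$ and $Q$,*

$$I(\sigma,Q)\le\frac{C\theta^2}N\big(1+\tilde b_\sigma(Q)\big), \tag{8}$$

$$I(\sigma,Q)\le C\theta^2\Big(\frac1k+\frac{\ln N}N\,\mathcal E(Q)\Big). \tag{9}$$

*Proof outline:* We show that the index value $j$ contributes about $\theta^2/(Nj)$ at most, even after summing over all groups and pairs. Values well beyond $1/Q(U)$ are rare, and plain symbols charge the policy for $\ln(1/Q(U))$. This gives (8). When $Q(U)$ is not small, the information is instead at most of order $\theta^2D(Q)/N$, which leads to (9). The full proof is in Appendix C.

Now draw the entries of $\sigma$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $[r]$. For a cost-directed policy run for a fixed number of rounds, let $\mathcal K:=\mathbb E\sum_tI(\sigma,Q_t)$, where the expectation includes $\sigma$.

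**Lemma 6.** *Let $c_0=(2048\kappa)^{-2}$. If $\mathcal K\le c_0kr$, then every $\hat Q$ computed from the costs and the policy's randomness satisfies*

$$\mathbb E\big[\tilde b_\sigma(\hat Q)-\tilde b_\sigma(Q^\sigma)\big]\ge\theta/128 .$$

*Proof:* Let $\mathcal K_{ai}$ be the divergence between the laws of the whole history under $\sigma_a=0$ and under $\sigma_a=i$, averaged over the other entries. The chain rule and $\mathbb P[\sigma_a=0]=1/2$ give $\sum_{a,i}\mathcal K_{ai}=2\mathcal K$. By Pinsker's inequality,

$$\begin{aligned}\mathbb E\sum_a\min\{\hat q_{a,\sigma_a},\kappa/k\}&\le\frac1{2r}\sum_{a,i}\Big(\mathbb E[\hat q_{a,i}\mid\sigma_a=0]+\frac\kappa k\sqrt{\mathcal K_{ai}/2}\Big)\\&\le\frac1r+\frac\kappa2\sqrt{\frac{\mathcal K}{kr}}\le\frac1{2048}.\end{aligned}$$

The second line uses $\mathbb E[\hat q_a\mid\sigma_a=0]\le2\mathbb E\hat q_a$ and the Cauchy–Schwarz inequality. Substitute this in (6), using $\mathbb E|\sigma|=k/2$ and $\mathcal E\ge0$. ∎

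### C. Training Cost and Regret

In this subsection, $m$ exceeds a numerical constant $m_0$, and $1/m\le\eta\le1/16$. Set

$$k_{\max}=\lfloor m/12288\rfloor,\qquad N=\min\{\lfloor1/\eta\rfloor,\lfloor k_{\max}/\kappa\rfloor\}.$$

Then $N\ge16$ and $c/\eta\le N\le1/\eta$. For any integer $k\in[\kappa N,k_{\max}]$, let $r=\lfloor m/(3k)\rfloor$. We have $r\ge4096$, $kr\ge m/6$ and $N+2kr\le m$. The construction is therefore an $(m,\eta)$-constraint.

**Theorem 7.** *There is a numerical $\varepsilon_0>0$ with the following property. For $m\ge m_0$, $1/m\le\eta\le1/16$ and $0<\varepsilon\le\varepsilon_0$, there are an $(m,\eta)$-constraint and a finite family of sources such that every cost-directed learner that is $\varepsilon$-accurate on the family has, on one of these sources, training cost at least*

$$\frac{c\,m}{\eta\,\varepsilon^2}.$$

*Proof:* Take $k=\kappa N$ and $\theta=256\varepsilon$. Then (7) holds for small $\varepsilon_0$. By Lemma 6, an $\varepsilon$-accurate learner has $\mathcal K>c_0m/6$. By (8), $\mathcal K$ is at most $C\theta^2/N$ times the training cost averaged over $\sigma$. ∎

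**Theorem 8.** *For $m\ge m_0$, $1/m\le\eta\le1/16$ and $T\ge1$, there is an $(m,\eta)$-constraint such that every cost-directed policy has, for some source,*

$$\mathsf{preg}_T\ge c\min\Big\{T,\ \Big(\frac m{\eta\ln(1/\eta)}\Big)^{1/3}T^{2/3},\ m\sqrt T\Big\}.$$

*Proof:* For a small numerical constant $c_1\le1/(600\kappa)$, take

$$\theta=c_1\min\Big\{1,\Big(\frac{mN}{T\ln N}\Big)^{1/3},\frac m{\sqrt T}\Big\},\qquad k=\min\Big\{\Big\lfloor\frac N{600\theta}\Big\rfloor,k_{\max}\Big\}.$$

Then (7) holds, and $1/k\le C(\theta/N+1/m)$. It suffices to show that

$$\mathcal R:=\mathbb E\sum_t\big[\tilde b_\sigma(Q_t)-\tilde b_\sigma(Q^\sigma)\big]\ge\theta T/128 .$$

We may assume that $\mathcal R\le\theta T$. The right side of (6) is at least $\mathcal E(Q)/2-33\theta$, so $\mathbb E\sum_t\mathcal E(Q_t)\le68\theta T$. By (9),

$$\mathcal K\le C\theta^2T\Big(\frac1m+\frac{\theta\ln N}N\Big)\le Cc_1^2m,$$

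where $C$ does not depend on $c_1$. For small $c_1$, this is at most $c_0kr$. Apply Lemma 6 to each $Q_t$ and sum over $t$. ∎

We have $(m/\eta)^{1/3}T^{2/3}\le m\sqrt T$ exactly when $T\le\eta^2m^4$. Corollary 3 is thus optimal up to logarithms throughout that range.

The proofs use only the comparators $Q^\sigma$, which match every symbol with probability at least $\eta/2$. Both theorems therefore remain valid if actions and comparators are required to have this property, as in the finite-action analysis of [1].

We last show that the factor $1/\eta$ comes from discarding the reconstructions.

**Proposition 9.** *On the family in the proof of Theorem 7, a learner that observes the reconstructions can be $\varepsilon$-accurate with training cost at most $Cm\varepsilon^{-2}\ln^2(m/\varepsilon)$.*

*Proof:* Always use $Q^\circ$, whose mean cost is at most $\ln(2N)$. Given a symbol with match probability $p\ge1/(2N)$, each matching non-base letter is the reconstruction with probability $1/(4krp)$. Hence the reconstruction falls in any given pair with probability at most $8/(kr)$.

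Within a group, this probability is the same for all pairs that are not favored. Conditionally on a bonus in the group, $\mathbb Ep\le\frac1{2N}+\frac{1+k\lambda}{2k}\le5/N$. By Jensen's inequality, the probability of the favored pair is larger by at least

$$(1-\zeta)\lambda\theta\cdot\frac N5\cdot\frac1{4kr}\ge\frac\theta{8kr}.$$

By Bernstein's inequality, $Cm\theta^{-2}\ln(m/\delta)$ rounds estimate all pair probabilities within $\theta/(40kr)$, except with probability $\delta$. Such estimates determine $\sigma$.

Output an optimal distribution for the estimated source, mixed with weight $\varepsilon/4$ on $Q^\circ$. By (2), its excess cost is at most $\varepsilon/2$ if the estimate is correct, and at most $\ln(8N/\varepsilon)$ otherwise. Take $\delta=\varepsilon/(2\ln(8N/\varepsilon))$. ∎

## IV. Summary and Future Directions

For large $m$, $1/m\le\eta\le1/16$ and small $\varepsilon$, the worst-case price of learning from index lengths is $\tilde\Theta(m/(\eta\varepsilon^2))$ bits. Training and then committing to the result is minimax optimal, up to logarithms, for $T\le\eta^2m^4$.

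We have not determined the dependence on $m$ at longer horizons. Theorem 8 gives $\tilde\Omega(m\sqrt T)$. In the other direction, [4, Theorem 2] gives $\tilde O(m^{3/2}\sqrt T)$ when applied on the set $\{Q\ge1/(mT)\}$ to the bounded cost $\ln\min\{J,(mT)^2\}$, whose mean is convex in $Q$.

Our lower bounds use a specially designed distortion measure. It would be interesting to find the training cost for a fixed measure, such as Hamming distortion on blocks with arbitrary dependence within each block.

## Appendix A: Proof of Proposition 1

Write $S=S(x)$. If $p=1$, then $S=\mathcal Y$ and both claims are immediate. Otherwise, fix $j$. The pool misses $S$ with probability $(1-p)^j$. Conditionally on this event, $\nu$ is multinomial on $\mathcal Y\setminus S$, with probabilities $W(y)/(1-p)$. Constant vectors are orthogonal to $W-Q$, so

$$\mathbb E\big[\langle\hat\ell,W-Q\rangle\mid j\big]=j(1-p)^{j-1}\big(Q(S)-p\big).$$

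Under the same conditioning, $\sum_yW(y)\hat\ell(y)^2=\sum_y\nu(y)^2/W(y)-j^2$ has mean

$$\frac{j|\mathcal Y\setminus S|+j(j-1)}{1-p}-j^2\le\frac{j(m+jp)}{1-p}.$$

Now average over $j$, using $\psi(p)=\sum_{j\le K}j\omega_j(1-p)^{j-1}$. The first claim follows. The left side of the second is at most

$$m\psi(p)+\sum_{j\le K}jp(1-p)^{j-1}.$$

For a geometric $J$ with parameter $p$, the last sum is at most $\mathbb E\min\{J,K\}=\sum_{j\le K}(1-p)^{j-1}\le2\psi(p)$. Finally, $m+2\le2m$. ∎

## Appendix B: Proof of Lemma 4

*Choice of $\zeta$:* Consider a rich symbol from source $0$, with $M\sim\mathrm{Bin}(k,\lambda)$ active groups. Its match probability under $Q^\circ$ is

$$p^\circ=\frac1{2N}+\frac M{4k}.$$

Put $s=1/(2Np^\circ)\le2k/(N(M+1))$. Since $\mathbb E[1/(M+1)]\le1/(k\lambda)$, we have $\mathbb Es\le1/4$.

At $Q^\circ$, the negative partial derivatives of $\tilde b_0$ for a base letter and for any other letter are, respectively,

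$$\frac\zeta N\Big|g'\Big(\frac1{2N}\Big)\Big|+\frac{1-\zeta}N\,\mathbb E|g'(p^\circ)|\qquad\text{and}\qquad(1-\zeta)\,\mathbb E\Big[\frac M{2k}|g'(p^\circ)|\Big].$$

They are equal when $\zeta A=(1-\zeta)A'$, where

$$A=\frac1N\Big|g'\Big(\frac1{2N}\Big)\Big|,\qquad A'=\mathbb E\big[(2(1-s)-2s)\,p^\circ|g'(p^\circ)|\big].$$

By (2), $A\in[1,2]$ and $1/4\le1-3\mathbb Es\le A'\le2$. We choose $\zeta=A'/(A+A')\in[1/9,2/3]$.

*Proof of (5):* The gradient at $Q^\circ$ is now constant, so the linear term in (3) has mean zero. Let $p$ be the match probability of a rich symbol from source $0$ under $Q$. Then

$$\mathcal E(Q)\ge\frac{V(Q)}{18}+\frac16\,\mathbb E\,\phi(p/p^\circ), \tag{B.1}$$

which proves the first bound.

We next replace $p^\circ$ by its mean $\mu=5/(2N)$. Since $\operatorname{Var}p^\circ\le1/(2Nk)$ and $p^\circ\ge1/(2N)$,

$$v:=\mathbb E\frac\mu{p^\circ}-1=\mathbb E\frac{(p^\circ-\mu)^2}{\mu p^\circ}\le\frac{2N}{5k}.$$

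With $w=\sum_aq_a$, symmetry gives $\mathbb E[p\mid M]=2wp^\circ+(1-2w)/N$. Thus $\mathbb E[p/p^\circ-p/\mu]=(1-2w)v/(N\mu)\ge-v$. Also, $\mathbb E\ln(p^\circ/\mu)\ge-v$. Together with (B.1), these give

$$\mathbb E\,\phi(p/\mu)\le6\,\mathcal E(Q)+N/k. \tag{B.2}$$

Let $\bar p=\mathbb Ep\le4/N$. By Frullani's integral,

$$\mathbb E\,\phi(p/\mu)\ge\mathbb E\ln\frac{\bar p}p=\int_0^\infty e^{-t\bar p}\big(\mathbb Ee^{-t(p-\bar p)}-1\big)\frac{dt}t .$$

The integrand is nonnegative. Let $\xi_a$ indicate that group $a$ is active, and put $z_a=t(\xi_a-\lambda)q_a/2$. Jensen's inequality, applied conditionally on $(\xi_a)$, gives

$$\mathbb Ee^{-t(p-\bar p)}\ge\prod_a\big(1+\mathbb E[e^{-z_a}-1+z_a]\big).$$

The function $e^{-z}-1+z$ is nonnegative, and is at least $c\min\{z^2,z\}$ for $z\ge0$. For $t\ge N$, we have $z_a\ge Nq_a/4$ whenever $\xi_a=1$, an event of probability $8/N$. The product is then at least $1+cD(Q)$. Integrating over $[N,2N]$ and using (B.2) proves the second bound.

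*Proof of (6):* Couple sources $0$ and $\sigma$ so that they differ only in the bonuses. Without bonuses, $Q^\sigma$ and $Q^\circ$ have the same match probability. With $M'\le M$ bonuses, the match probability under $Q^\sigma$ rises by $M'/(4k)\le p^\circ$. Moreover, $\mathbb E[M'\mid M]=\theta M|\sigma|/k$. By (2), and since $\ln(1+z)\ge z/2$ on $[0,1]$,

$$\tilde b_0(Q^\circ)-\tilde b_\sigma(Q^\sigma)\ge\frac{1-\zeta}4\cdot\frac{\theta|\sigma|}k\,\mathbb E[1-s]\ge\frac{\theta|\sigma|}{16k}. \tag{B.3}$$

For a general $Q$, put $u=Q(U)$, and write $\ln_+$ for the positive part of $\ln$. We use

$$\ln_+\frac1{4Nu}\le2\phi(2Nu). \tag{B.4}$$

This holds because $2\phi(z)+\ln(2z)$ decreases on $(0,1/2]$ and is positive at $1/2$.

By (2) and subadditivity of $\ln(1+z)$, a bonus in group $a$ saves at most

$$\ln(1+q_{a,\sigma_a}/u)\le4Nq_{a,\sigma_a}+\ln_+\frac1{4Nu}.$$

It occurs with probability at most $\lambda\theta$, independently of $U$. Hence, by (B.4) and (5),

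$$\tilde b_0(Q)-\tilde b_\sigma(Q)\le32\theta\sum_aq_{a,\sigma_a}+\frac{288\theta k}N\,\mathcal E(Q). \tag{B.5}$$

If $q_a>\kappa/k$ and $k\ge\kappa N$, then $\min\{Nq_a,1\}\ge\kappa N/k$. For a sufficiently large numerical $\kappa$, (5) therefore gives

$$32\sum_{a:q_a>\kappa/k}q_a\le\frac{32k}{\kappa N}D(Q)\le\frac1{128}\Big(1+\frac kN\mathcal E(Q)\Big).$$

Combining this with (B.3), (B.5) and $\theta k/N\le1/600$ proves (6). ∎

## Appendix C: Proof of Proposition 5

Revealing $U$ and whether the symbol is plain can only increase the divergences, and plain symbols contribute nothing. We therefore fix $U$, put $u=Q(U)\in(0,1)$, and condition on a rich symbol. Let $f(j)>0$ be the resulting law of $J$ under $\sigma$, and write $f_p(j)=p(1-p)^{j-1}$. All sums over $a$ below are restricted to $\sigma_a=0$.

Fix such a group, and suppose that it is active. Let $w\ge u$ be the matching mass outside the group. Let $z_i$ and $z_i'$ be the masses of the chosen and unchosen letters of pair $i$, and let $z=\sum_iz_i$. Note that $w$ is independent of all choices made in group $a$.

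Changing $\sigma_a$ to $i$ changes $f$ to $f+\theta\lambda\Delta_{ai}$, where

$$\Delta_{ai}:=\mathbb E\big[f_{w+z+z_i'}-f_{w+z}\big].$$

The new law is at least $(1-\theta)f\ge f/2$. Bounding each divergence by the $\chi^2$-divergence gives

$$I(\sigma,Q)\le2\theta^2\,\mathbb E_U\,\mathcal S,\qquad \mathcal S:=\lambda^2\sum_{a,i,j}\frac{\Delta_{ai}(j)^2}{f(j)}. \tag{C.1}$$

*Basic estimates:* Write $\Delta_{ai}=\Delta^+_{ai}-\Delta^-_{ai}$, where

$$\begin{aligned}\Delta^+_{ai}(j)&=\mathbb E\big[z_i'(1-w-z-z_i')^{j-1}\big],\\ \Delta^-_{ai}(j)&=\mathbb E\big[(w+z)\big((1-w-z)^{j-1}-(1-w-z-z_i')^{j-1}\big)\big].\end{aligned}$$

Also define $h_a(j)=\mathbb E[z(1-w-z)^{j-1}]$ and $\delta_a=\sum_i|\Delta_{ai}|$.

The quantity $\lambda h_a(j)$ is the probability that $J=j$ and the match lies in group $a$. Each group is inactive with probability at least $1/2$. Consequently,

$$\lambda\sum_ah_a\le f,\qquad \mathbb Ef_w\le2f. \tag{C.2}$$

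Swapping the choice in pair $i$ exchanges $z_i$ and $z_i'$, and preserves $z+z_i'$. We may thus replace the leading factor $z_i'$ in $\Delta^+_{ai}$ by $z_i$, which gives $\sum_i\Delta^+_{ai}\le h_a$. Further, $\Delta^-_{ai}\le\mathbb Ef_{w+z}\le h_a+2f$, and $\sum_j\Delta^+_{ai}(j)=\sum_j\Delta^-_{ai}(j)$. Hence

$$|\Delta_{ai}|\le h_a+2f,\qquad \sum_j\delta_a(j)\le2\sum_jh_a(j)\le2. \tag{C.3}$$

We also need a pointwise bound on $\delta_a$. Keep group $a$ active, with no bonus. Let $H$ count its pairs that are represented among the first $j$ codewords. The quantity $\Delta^-_{ai}(j)$ is the probability that $J=j$ and the unchosen letter of pair $i$ appeared earlier. Since $h_a(j)\le\mathbb P[J=j]$,

$$\delta_a(j)\le\mathbb E\big[(1+H)\mathbb 1\{J=j\}\big]=\frac1j\,\mathbb E\big[(1+H)\mathbb 1\{\text{exactly one of the first $j$ codewords matches}\}\big].$$

The equality follows from exchangeability of the codewords.

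The last event requires that $U$ appear at most once, and that at most one of the $H$ pairs supply a match. Given the codewords, these pairs supply matches independently, each with probability at least $1/2$. The second requirement therefore has conditional probability at most $(1+H)2^{-H}$. Since $(1+H)^22^{-H}\le3$,

$$\delta_a(j)\le\frac3j\big[(1-u)^j+ju(1-u)^{j-1}\big]. \tag{C.4}$$

*Proof of (8):* By (C.2)–(C.4),

$$\mathcal S\le\lambda^2\sum_{a,j}\delta_a\frac{h_a+2f}f\le\lambda\sum_j\max_a\delta_a(j)+4\lambda\le7\lambda\Big(1+\ln\frac1u\Big). \tag{C.5}$$

The plain symbols and (2) give $\tilde b_\sigma(Q)\ge\frac1{18}\mathbb E\ln(1/u)$. Substituting in (C.1) proves (8).

*Proof of (9):* Suppose first that $u\ge1/(4N)$, and that the base letters other than $U$ have total mass at least $1/10$. Then $1/(4N)\le w\le9/10$. We claim that

$$\mathcal S\le C\lambda D(Q). \tag{C.6}$$

If $q_a>1/N$, then $h_a\le4Nq_a\mathbb Ef_w\le8Nq_af$. By (C.3), $\sum_{i,j}\Delta_{ai}^2/f\le20Nq_a$.

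If $q_a\le1/N$, then every $p\in[w,w+q_a]$ is at most $5w$. Therefore

$$|\partial_pf_p(j)|\le f_w(j)\Big(\frac1w+\frac{5(j-1)}{1-w}\Big)\le f_w(j)(4N+50j).$$

It follows that $\delta_a(j)\le2q_a(4N+50j)f(j)$. Under $f$, the index is stochastically dominated by a geometric variable with parameter $1/(4N)$. Hence $\sum_{i,j}\Delta_{ai}^2/f\le\sum_j\delta_a^2/f\le CN^2q_a^2$. Summing the two cases proves (C.6).

Call a base letter *low* if its mass is less than $1/(4N)$. Since $\phi(1/2)>1/6$, the fraction of low letters is at most $6V(Q)$. By (B.4) and (C.5), their total contribution to $\mathbb E_U\mathcal S$ is at most $C\lambda V(Q)\ln N$.

If $V(Q)\le1/12$, at least half of the base letters are not low. Those other than $U$ then have mass at least $(N/2-1)/(4N)>1/10$. Thus (C.6) applies whenever $U$ is not low.

If $V(Q)>1/12$, then (B.4) and (C.5) directly give

$$\mathbb E_U\mathcal S\le7\lambda\big(1+\ln(4N)+2V(Q)\big)\le C\lambda V(Q)\ln N .$$

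In both cases, $\mathbb E_U\mathcal S\le C\lambda(D(Q)+V(Q)\ln N)$. Now (5) and (C.1) give (9). ∎
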